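# An Elementary Convergence Proof for KPALM and ε-KPALM

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Problem Setting and the Main Tool
3. KPALM: The Squared Euclidean Norm Case
4. ε-KPALM: The Euclidean Norm Case
5. Back to KMEANS

## 1 Introduction

Center-based clustering summarizes a dataset $\mathcal A=\{a^1,\dots,a^m\}\subset\mathbb R^n$ by $k$ centers $x=(x^1,\dots,x^k)$, where $1<k<m$. Each point is charged for its nearest center, so the function to be minimized is

$$F(x)=\sum_{i=1}^m\min_{1\le l\le k}d(x^l,a^i).$$

The thesis [1] proposes two algorithms for this task.

(i) KPALM treats $d(y,a)=\|y-a\|^2$.

(ii) ε-KPALM treats the smoothed Euclidean distance $d(y,a)=(\|y-a\|^2+\varepsilon^2)^{1/2}$, with $\varepsilon>0$.

The main result of [1] is that the whole sequence generated by either algorithm converges to a critical point. Its proof has four ingredients: sufficient decrease, a subgradient bound, the Kurdyka-Łojasiewicz (KL) inequality for semi-algebraic functions, and the abstract convergence theorem of [2, 5]. We know of no simpler earlier proof.

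The proof given here keeps only the first ingredient. The other three are replaced by one observation: *every sufficiently late assignment attains the limiting objective value exactly, if it is paired with suitable centers.* KPALM chooses the best centers, so it reaches the limiting value and stops. ε-KPALM gains a fixed fraction of the best possible improvement, so it converges geometrically. The argument needs two short lemmas and invokes no result from the literature. It also gives more than [1], where neither finite termination nor a rate is proved for these two algorithms.

Several earlier works are close to this one. Sabach, Teboulle and Voldman [10] prove global convergence of a related smoothing scheme. The finite termination of k-means (Selim and Ismail [11]) and of the method of Barratt et al. [3] rests on having finitely many possible assignments, whereas the assignments of KPALM range over a continuum. Without the KL inequality, Felzenszwalb and Lee [7] treat projected subgradient ascent on convex functions, and Van Dessel and Glineur [12] treat relaxed alternating minimization. In both works the general conclusion concerns accumulation points.

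The tools we use are classical. Lemma 2.1 rests on the identification of an exposed face, an idea due to Burke and Moré [6], which we apply along subsequences before convergence is known. The first inequality of Lemma 4.1 is the known descent property of Weiszfeld's step (see [4] and [1, Lemma 4.0.2]). The second is a gradient inequality of Polyak's type [9]. Linear convergence of generalized Weiszfeld iterations was established by Voss and Eckhardt [13]. Bounding the remaining gap by a multiple of the current decrease is familiar from Luo and Tseng [8], although their error bound and separation hypotheses are not needed here. Our contribution is Lemma 2.1(ii) and the resulting short route to convergence.

**Outline of the paper.** Section 2 fixes the notation and analyzes the assignment step, which the two algorithms share. Sections 3 and 4 prove the main result of [1], as Theorem 1 for KPALM and Theorem 2 for ε-KPALM. The proof is complete at the end of Section 4.2. Section 4.3 weakens an assumption, and Section 5 recovers the results of [1] on KMEANS.

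## 2 Problem Setting and the Main Tool

### 2.1 The Problem with Assignment Variables

Let $d$ be either of the two functions above, and let $\Delta$ be the unit simplex in $\mathbb R^k$. Write $d^i(x)\in\mathbb R^k$ for the vector with entries $d^i_l(x)=d(x^l,a^i)$. For $z=(w,x)$, where $w=(w^1,\dots,w^m)$, put

$$H(w,x)=\sum_{i=1}^m\langle w^i,d^i(x)\rangle,\qquad 
\Psi(w,x)=\begin{cases}H(w,x),&w\in\Delta^m,\\ +\infty,&\text{otherwise.}\end{cases}$$

Then $F(x)=\min_{w\in\Delta^m}H(w,x)$. For the smoothed distance, $H$ and $\Psi$ are the functions called $H_\varepsilon$ and $\Psi_\varepsilon$ in [1]. We denote the convex hull of $\mathcal A$ by $K$ and its diameter by $D$.

A point is *critical* if the limiting subdifferential of $\Psi$ at that point contains $0$. A point $z^*=(w^*,x^*)\in\Delta^m\times\mathbb R^{nk}$ is critical whenever

$$H(z^*)=F(x^*)\quad\text{and}\quad\nabla_xH(z^*)=0.\tag{2.1}$$

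Indeed, $H$ is smooth and is linear in $w$. So (2.1) gives $\langle\nabla H(z^*),z-z^*\rangle=H(w,x^*)-F(x^*)\ge0$ whenever $w\in\Delta^m$. Hence $\Psi(z)\ge\Psi(z^*)-o(\|z-z^*\|)$, which says that $0$ is a Fréchet subgradient, and therefore a limiting one.

Both algorithms start from any $z(0)\in\Delta^m\times\mathbb R^{nk}$. They update the assignments by

$$w^i(t+1)=P_\Delta\Big(w^i(t)-\frac{d^i(x(t))}{\alpha_i(t)}\Big),\qquad i=1,\dots,m,\tag{2.2}$$

where $P_\Delta$ is the orthogonal projection onto $\Delta$. The standing hypothesis of [1] is the following.

**Assumption 1.** *There are positive constants $\underline\alpha,\overline\alpha,\underline\beta$ such that, for all $i$, $l$ and $t$,*

*(i) $\underline\alpha\le\alpha_i(t)\le\overline\alpha$;*

*(ii) $2\sum_{i=1}^m w^i_l(t)\ge\underline\beta$.*

### 2.2 The Assignment Step

Set

$$h_t=H(w(t),x(t)),\qquad g^i(t)=d^i(x(t))+\alpha_i(t)\big(w^i(t+1)-w^i(t)\big).$$

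The optimality condition for the projection (2.2) is

$$\langle g^i(t),v-w^i(t+1)\rangle\ge0\qquad\forall\,v\in\Delta.\tag{2.3}$$

In other words, $w^i(t+1)$ is supported on the smallest entries of $g^i(t)$. Taking $v=w^i(t)$ and summing over $i$ gives

$$\sum_{i=1}^m\alpha_i(t)\|w^i(t+1)-w^i(t)\|^2\le h_t-H(w(t+1),x(t)).\tag{2.4}$$

**Lemma 2.1** (Late assignments attain the limiting value)**.** *Let $\{z(t)\}\subset\Delta^m\times\mathbb R^{nk}$ satisfy (2.3) with $0\le\alpha_i(t)\le\overline\alpha$. Suppose that $x(t)\in K^k$ and $h_{t+1}\le H(w(t+1),x(t))$ for all $t\ge1$. Then $\{h_t\}_{t\ge1}$ is nonincreasing and has a limit $h_*$, and the following hold.*

*(i) $F(\bar x)=h_*$ for every accumulation point $\bar x$ of $\{x(t)\}$.*

*(ii) For every sufficiently large $t$ there is $u\in K^k$, possibly depending on $t$, such that $H(w(t+1),u)=h_*$.*

*Proof.* By the hypothesis and (2.4),

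$$0\le h_{t+1}\le H(w(t+1),x(t))\le h_t.\tag{2.5}$$

So $h_t$ and $H(w(t+1),x(t))$ have a common limit $h_*$. By (2.4) again,

$$\|g^i(t)-d^i(x(t))\|^2\le\overline\alpha\,(h_t-h_{t+1})\to0.$$

(i) Let $x(t)\to\bar x$ along an infinite set $T$ of indices. Then $g^i(t)\to d^i(\bar x)$ along $T$. If $d^i_l(\bar x)>d^i_j(\bar x)$, then for all large $t\in T$ we have $g^i_l(t)>g^i_j(t)$, and hence $w^i_l(t+1)=0$. There are finitely many triples $(i,l,j)$, so for large $t\in T$ every $w^i(t+1)$ is supported on the smallest entries of $d^i(\bar x)$. That is,

$$H(w(t+1),\bar x)=F(\bar x)\qquad\text{for all large }t\in T.\tag{2.6}$$

The left side differs from $H(w(t+1),x(t))$ by at most $\sum_i\|d^i(\bar x)-d^i(x(t))\|$, which tends to $0$ along $T$. Therefore $F(\bar x)=h_*$.

(ii) Suppose the claim fails for infinitely many $t$. Since $K^k$ is compact, we can choose $T$ above to consist of such indices. By (2.6) and (i), the point $u=\bar x$ works for all large $t\in T$, a contradiction. □

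## 3 KPALM: The Squared Euclidean Norm Case

In this section $d(y,a)=\|y-a\|^2$.

> **KPALM.** For $t=0,1,\dots$:
>
> (1) Compute $w(t+1)$ by (2.2).
>
> (2) For $l=1,\dots,k$, set
> $$x^l(t+1)=\frac{\sum_i w^i_l(t+1)\,a^i}{\sum_i w^i_l(t+1)}.\tag{3.1}$$

**Theorem 1** (Convergence of KPALM)**.** *Under Assumption 1, there is a critical point $z^*$ of $\Psi$ such that $z(t)=z^*$ for all sufficiently large $t$.*

*Proof.* The weighted means (3.1) lie in $K$, and $x(t+1)$ minimizes $H(w(t+1),\cdot)$. So Lemma 2.1 applies. For large $t$, its part (ii) gives

$$h_*\le h_{t+1}\le H(w(t+1),u)=h_*.$$

Thus $h_t$ is eventually constant. By (2.4) and (2.5), so is $w(t)$, and by (3.1), so is $x(t)$. The final point $z^*$ satisfies $H(z^*)=h_*=F(x^*)$ by Lemma 2.1(i). It satisfies $\nabla_xH(z^*)=0$ because $x^*$ minimizes $H(w^*,\cdot)$. This is (2.1). □

## 4 ε-KPALM: The Euclidean Norm Case

### 4.1 The Center Update

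In this section

$$d(y,a^i)=r_i(y):=(\|y-a^i\|^2+\varepsilon^2)^{1/2},\qquad \kappa:=(D^2+\varepsilon^2)^{1/2},\qquad q:=\frac{D^2}{D^2+\varepsilon^2}<1.$$

> **ε-KPALM.** For $t=0,1,\dots$:
>
> (1) Compute $w(t+1)$ by (2.2).
>
> (2) For $l=1,\dots,k$, set
> $$L^l(t)=\sum_{i=1}^m\frac{w^i_l(t+1)}{r_i(x^l(t))},\qquad x^l(t+1)=x^l(t)-\frac{\nabla_{x^l}H(w(t+1),x(t))}{L^l(t)}.\tag{4.1}$$

Since $\nabla r_i(y)=(y-a^i)/r_i(y)$, the point $x^l(t+1)$ is the average of the $a^i$ with weights proportional to $w^i_l(t+1)/r_i(x^l(t))$. Hence $x(t)\in K^k$ for all $t\ge1$.

**Lemma 4.1** (One step gains a fixed fraction)**.** *Let $f=\sum_iv_ir_i$, where the $v_i\ge0$ are not all zero. For $y\in K$, put $L=\sum_iv_i/r_i(y)$ and $y^+=y-\nabla f(y)/L$. Then*

$$f(y)-f(y^+)\ \ge\ \frac L2\|y^+-y\|^2\ \ge\ (1-q)\big(f(y)-f(u)\big)\qquad\forall\,u\in K.$$

*Proof.* For any $u\in\mathbb R^n$, expanding $r_i(u)^2-r_i(y)^2$ in two ways gives

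$$2r_i(y)\big(r_i(u)-r_i(y)\big)+\big(r_i(u)-r_i(y)\big)^2=2\langle y-a^i,u-y\rangle+\|u-y\|^2.$$

Multiply by $v_i/(2r_i(y))$, sum over $i$, and use $\nabla f(y)=L(y-y^+)$. This yields

$$f(u)-f(y)=-L\langle y^+-y,u-y\rangle+\sum_{i=1}^m\frac{v_i}{2r_i(y)}\Big[\|u-y\|^2-\big(r_i(u)-r_i(y)\big)^2\Big].$$

Each bracket is at most $\|u-y\|^2$, so the choice $u=y^+$ proves the first inequality.

On the convex set $K$ we have $\|\nabla r_i\|^2\le q$. So for $u\in K$ each bracket is at least $(1-q)\|u-y\|^2$. Completing the square,

$$f(u)-f(y)\ge-L\langle y^+-y,u-y\rangle+\frac{(1-q)L}{2}\|u-y\|^2\ge-\frac{L\|y^+-y\|^2}{2(1-q)},$$

which is the second inequality. □

### 4.2 Convergence

**Theorem 2** (Convergence of ε-KPALM)**.** *Under Assumption 1, $\sum_t\|z(t+1)-z(t)\|<\infty$, and $z(t)$ converges to a critical point $z^*$ of $\Psi$. Moreover, $\|z(t)-z^*\|=O(q^{t/2})$.*

*Proof.* Let $t\ge1$ and $u\in K^k$. Apply Lemma 4.1 with $v_i=w^i_l(t+1)$, $y=x^l(t)$ and the point $u^l$, and sum over $l$:

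$$\begin{aligned}H(w(t+1),x(t))-h_{t+1}&\ge\sum_{l=1}^k\frac{L^l(t)}2\|x^l(t+1)-x^l(t)\|^2\\&\ge(1-q)\big(H(w(t+1),x(t))-H(w(t+1),u)\big).\end{aligned}\tag{4.2}$$

The first inequality shows that Lemma 2.1 applies. For large $t$, take the point $u$ given by Lemma 2.1(ii). Rearranging (4.2) and using (2.5), we get

$$h_{t+1}-h_*\le q\big(H(w(t+1),x(t))-h_*\big)\le q\,(h_t-h_*).$$

Hence $h_t-h_*=O(q^t)$. Adding (2.4) to the first inequality of (4.2) now gives

$$\underline\alpha\|w(t+1)-w(t)\|^2+\sum_{l=1}^k\frac{L^l(t)}2\|x^l(t+1)-x^l(t)\|^2\le h_t-h_{t+1}=O(q^t).\tag{4.3}$$

Since $\varepsilon\le r_i\le\kappa$ on $K$, we have $\underline\beta/(2\kappa)\le L^l(t)\le m/\varepsilon$. Therefore $\|z(t+1)-z(t)\|=O(q^{t/2})$. Summing this geometric bound gives finite length, a limit $z^*$, and the stated rate.

Finally, $H(z^*)=h_*=F(x^*)$ by Lemma 2.1(i), and (4.1) gives

$$\nabla_{x^l}H(z^*)=\lim_{t\to\infty}L^l(t)\big(x^l(t)-x^l(t+1)\big)=0.$$

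This is (2.1). □

**Remark 1.** The ratio $q$ depends only on $D/\varepsilon$. The constant in $O(q^{t/2})$ and the termination time in Theorem 1 depend on the run, and the proofs do not bound them.

### 4.3 Clusters of Vanishing Weight

The proofs in [1] use one constant $\underline\beta$ for all $t$, as we did. The wording of the assumption there would also allow $\underline\beta$ to depend on $t$. The next result covers that weaker reading, which asks only that the center updates be defined.

**Proposition 4.2** (Nonempty clusters suffice)**.** *Replace Assumption 1(ii) by the condition $\sum_iw^i_l(t)>0$ for all $l$ and all $t\ge1$. Then Theorem 1 still holds, and Theorem 2 holds with the rate $O(q^{t/4})$.*

*Proof.* The proof of Theorem 1 did not use $\underline\beta$. The proof of Theorem 2 used it only to bound the center steps after (4.3), so it suffices to bound those steps in another way.

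By (4.3), $w(t)$ converges to some $w^*$, and $g^i(t)=d^i(x(t))+O(q^{t/2})$. Fix $i$ and choose $j$ with $(w^*)^i_j>0$. Then $L^j(t)$ is eventually bounded away from $0$, so (4.3) gives $\|x^j(t+1)-x^j(t)\|=O(q^{t/2})$. Also $w^i_j(t+2)>0$ for large $t$.

For such $t$ and any $l$ with $w^i_l(t+1)>0$, condition (2.3) gives $g^i_l(t)\le g^i_j(t)$ and $g^i_j(t+1)\le g^i_l(t+1)$. Since $r_i$ is 1-Lipschitz,

$$g^i_l(t)-g^i_l(t+1)\le g^i_j(t)-g^i_j(t+1)=O(q^{t/2}).$$

Thus there is a constant $C$ such that, for all large $t$ and all $i,l$ with $w^i_l(t+1)>0$,

$$r_i(x^l(t))-r_i(x^l(t+1))\le Cq^{t/2}.$$

Multiply by $w^i_l(t+1)$ and sum over $i$. Put $s=\sum_iw^i_l(t+1)>0$, so that $L^l(t)\ge s/\kappa$. The first inequality of Lemma 4.1 gives

$$\frac{s}{2\kappa}\|x^l(t+1)-x^l(t)\|^2\le sCq^{t/2}.$$

Cancelling $s$ shows that every center step is $O(q^{t/4})$. □

## 5 Back to KMEANS

KMEANS uses the squared distance and the center update (3.1). It chooses $w^i(t+1)$ to minimize $\langle\cdot,d^i(x(t))\rangle$ over $\Delta$. This is (2.3) with $\alpha_i(t)=0$, which Lemma 2.1 allows. The classical facts treated in [1, Section 5] (see also [11]) therefore follow from the same argument.

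**Proposition 5.1** (Convergence of KMEANS)**.** *Suppose that no cluster becomes empty. Then, for all sufficiently large $t$, the centers $x(t)$ are constant and $z(t)$ is critical. If ties are broken by a fixed rule, so that $w(t+1)$ is a function of $x(t)$, then $z(t)$ is eventually constant.*

*Proof.* As in Theorem 1, $h_t=h_*$ for large $t$. By (2.5), both $x(t)$ and $x(t+1)$ then minimize the strictly convex function $H(w(t+1),\cdot)$, so they coincide. Condition (2.1) follows from Lemma 2.1(i) and (3.1). The last claim is immediate. □

Some rule for ties is necessary. For $\mathcal A=\{-1,0,1\}$ with two centers at $0$, the clusters $\{-1,1\}$ and $\{0\}$ could otherwise exchange labels forever.

**Proposition 5.2** (Local minimality)**.** *Let $z^*$ satisfy (2.1), as the limits of all three algorithms do. If each data point has a unique nearest center in $x^*$, then $x^*$ is a local minimizer of $F$.*

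*Proof.* The equality $H(z^*)=F(x^*)$ forces $w^*$ to assign each point wholly to its nearest center. The index of that center does not change for $x$ near $x^*$, so $F=H(w^*,\cdot)$ there. The function $H(w^*,\cdot)$ is convex and has zero gradient at $x^*$. □
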